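\documentclass[10pt]{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Kernel Principal Component Analysis Below the $k/\eps$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$k$ solution to kernel Principal Component Analysis (PCA) with relative error $\eps$ can always be expressed through $O(k/\eps)$ data points, and distributed algorithms pay for sending that many points to every machine. For general matrices this number cannot be reduced. Is it also the right number for the standard shift-invariant kernels?

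We show that in every fixed dimension it is not, and we find the right number up to logarithmic factors. For the Gaussian kernel and data of intrinsic dimension $d$, it is $k\eps^{-d/(d+2)}$. For the Mat\'ern kernel of smoothness $\nu$, it is $k\eps^{-\alpha}$ with $\alpha=\frac{d}{d+2}\bigl(1+\frac{2}{d+2\nu}\bigr)<1$. Nothing is assumed about the diameter, density or spectrum of the data. We also determine the communication complexity of Gaussian kernel PCA in $\RR^d$ over $s$ workers: it is $\tilde\Theta(sk\eps^{-d/(d+2)}+\sqrt{s}\,k/\eps)$. The upper bound takes three rounds, and the lower bound holds for any number of rounds and any encoding of the output.
\end{abstract}

\section{Introduction}

Kernel PCA maps each data point $x$ to a feature vector $\phi(x)$ and looks for the $k$-dimensional subspace that fits these vectors best. The exact components are combinations of all $n$ points. This is a problem when the data are held at many sites, because a site can use a component only after receiving the points on which it depends. One therefore looks for a solution in the span of a few data points, called landmarks. Their number governs the size of the model, the cost of evaluating it, and the communication.

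Balcan, Liang, Song, Woodruff and Xie~\cite{BLSWX} gave a distributed algorithm with relative error $\eps$ that uses $\Otil(k/\eps)$ landmarks and $\Otil(s\rho k/\eps+sk^2/\eps^3)$ words, where $\rho$ is the number of nonzero entries per point. Their evidence that these costs are nearly optimal comes from lower bounds for the linear kernel. It is natural to expect those bounds to carry over. A Gaussian kernel matrix can have any rank and a flat spectrum even when the points lie on a line, so eigenvalue decay offers no help in the worst case. Does kernel PCA really need $k/\eps$ landmarks? Must every worker receive that many words?

In this paper we answer both questions in the negative for data of any fixed dimension $d$, and we prove matching lower bounds. The number of landmarks is $\tilde\Theta(k\eps^{-\alpha})$, with the exponents shown in Table~\ref{tbl:exp}. The dimension that enters the exponent is the intrinsic one. For the Laplace kernel the ambient dimension does not enter the bound at all.

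\begin{table}[h]
\centering
\caption{The optimal exponent $\alpha$. The bound for general matrices has exponent $1$.}\label{tbl:exp}
\begin{tabular}{lcccc}
\toprule
Kernel & $d=1$ & $d=2$ & $d=3$ & general $d$\\\midrule
Gaussian & $1/3$ & $1/2$ & $3/5$ & $\frac{d}{d+2}$\\[2pt]
Mat\'ern, $\nu=3/2$ & $1/2$ & $7/10$ & $4/5$ & $\frac{d(d+5)}{(d+2)(d+3)}$\\[2pt]
Laplace & $2/3$ & $5/6$ & $9/10$ & $\frac{d(d+3)}{(d+1)(d+2)}$\\
\bottomrule
\end{tabular}
\end{table}

The key fact is that kernel PCA can be localized. Cut the data into cells as wide as the bandwidth. We show that one can keep $\Otil(k\eps^{-d/(d+2)})$ cells, discard everything else without reweighting, and run kernel PCA on what is left. The result is a $(1+\eps)$-approximation for the whole dataset, even when the true components are spread over all of it. For the Gaussian kernel this leads to a distributed algorithm whose communication is optimal in $s$, $k$ and $\eps$ simultaneously, up to logarithmic factors.

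{\bf Outline} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:back} fixes notation. Section~\ref{sec:overview} explains the approach and states the theorems. Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:lower} the lower bounds. Three supporting lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

For an arbitrary matrix, $O(k/\eps)$ columns span a rank-$k$ $(1+\eps)$-approximation~\cite{BDM}, and $\Omega(k/\eps)$ columns can be necessary~\cite{DV}. Ridge leverage score sampling finds $\Otil(k/\eps)$ such landmarks for any kernel~\cite{MM}. Smaller representations are known under additional assumptions. Approximation theory gives additive error bounds whose cost grows with the diameter of the data~\cite{Belkin,ABRW,PT}, and statistical analyses assume i.i.d.\ data with a prescribed eigenvalue decay~\cite{SSRR}. We know of no earlier bound with exponent below $1$ that holds for all datasets, even for the Gaussian kernel on the line.

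In the distributed setting, Boutsidis, Woodruff and Zhong~\cite{BWZ} solve linear PCA on $\rho$-sparse points with $O(s\rho k/\eps+sk^2/\eps^4)$ words, and prove that $\Omega(s\rho k/\eps)$ words are needed for column subset selection. For kernels, the alternative to~\cite{BLSWX} is to merge the coresets of~\cite{CMM,MM}, which moves $\Otil(sk/\eps^2)$ points. All of these upper bounds are at least $sk/\eps$.

Several of our tools are borrowed. The localization step uses the IMS formula from the theory of Schr\"odinger operators~\cite{CFKS} and an elementary form of Combes--Thomas decay~\cite{CT}. G\"artner and K\"onig~\cite{GK} compare a principal eigenvalue with the largest one among smaller boxes in a similar way. Here we need $k$ eigenvalues, unbounded weights, and an error relative to the tail of the spectrum. The partition used for Mat\'ern kernels is in the style of Birman and Solomyak~\cite{BS}, and the landmark lower bound uses Bessel's inequality as Li and Yau~\cite{LY} do. The factor $\sqrt s$ is familiar from distributed frequency estimation~\cite{HYLC,WZ}, whose sampling rule we use. Its necessity is derived from an inequality of Braverman et al.~\cite{BGMNW}.

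\section{Backgrounds}\label{sec:back}

For a matrix, $\nbr{\cdot}$ is the spectral norm, $\lambda_j$ is the $j$-th largest eigenvalue, and $\circ$ is the entrywise product. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $n,k,s,\eps,\Delta$ or the bandwidth. The notation $\Otil$ hides a constant power of $\log(nsk/(\eps\Delta))$, with $s$ and $\Delta$ omitted where they play no role. We take $\eps\le1/2$.

{\bf Kernels.} Points lie in $\RR^D$ and $\langle\phi(x),\phi(y)\rangle=\kappa(x-y)$. After rescaling the data, the Gaussian kernel is $\kappa(x)=e^{-\nbr{x}^2/2}$, and the Mat\'ern kernel of smoothness $\nu>0$ is
\begin{equation}\label{eq:matern}
\kappa(x)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-\nbr{x}^2/(4u)}u^{\nu-1}e^{-u}\,du,
\qquad \hat\kappa(\omega)\propto(1+\nbr{\omega}^2)^{-\nu-D/2}.
\end{equation}
The Laplace kernel is the case $\nu=1/2$, and we assign $\nu=\infty$ to the Gaussian kernel. All of these kernels are radial and continuous, and satisfy
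\begin{equation}\label{eq:decay}
\kappa(0)=1,\qquad 0<\kappa(x)\le Ce^{-c\nbr{x}}.
\end{equation}

{\bf Dimension and Cells.} A set has \emph{dimension at most $d$} if, for all $R\ge r>0$, every $r$-separated subset of it inside a ball of radius $R$ has at most $C_0(R/r)^d$ points. We regard $C_0$ as a constant. Every subset of $\RR^d$ has dimension at most $d$. A \emph{cell system} is a partition of the data into cells, each within constant distance of a center, where the centers are $1$-separated and form a set of dimension at most $d$. Distances between cells are measured between centers. For data of dimension at most $d$, the Voronoi cells of a maximal $1$-separated subset form a cell system. In $\RR^d$, so do the occupied cubes of the unit grid.

{\bf Kernel PCA.} We allow weights $\mu_i>0$ on the points. An ordinary dataset has unit weights and may contain repeated points. The \emph{mass} of a cell is its total weight. Let
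\[
\Sigma=\sum_i\mu_i\phi(x_i)\phi(x_i)^\top,\qquad K_{ij}=\sqrt{\mu_i\mu_j}\,\kappa(x_i-x_j).
\]
These have the same nonzero eigenvalues. For a set $S$ of cells, $\Sigma_S$ and $K_S$ are formed from the points in $S$. For symmetric $B$ let
\[
F_k(B)=\max\{\tr B\Gamma:\ 0\preceq\Gamma\preceq I,\ \tr\Gamma\le k\},
\]
the sum of the $k$ largest positive eigenvalues. Note that $|F_k(B)-F_k(B')|\le k\nbr{B-B'}$. The optimal error is $\tau=\sum_{j>k}\lambda_j(K)$. By interlacing, it does not increase when points are removed.

\begin{definition}
A subspace of dimension at most $k$, with orthogonal projection $P$, is a $(1+\eps,\Delta)$-approximation if $\tr(I-P)\Sigma\le(1+\eps)\tau+\Delta$. Equivalently, $\tr P\Sigma\ge F_k(K)-\eps\tau-\Delta$.
\end{definition}

This is the guarantee of~\cite{BLSWX}. As in that paper, the points are divided arbitrarily among $s$ workers, each of which has a private link to a master. The master and all workers must output an approximation. A coordinate occupies one word, and a word has $\Otil(1)$ bits. A worker's output is a function of its input, the random coins, and the bit string exchanged on its link.

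{\bf Effective Dimension.} For positive semidefinite $B$ let
\[
N(B)=\sum_j\min\{\lambda_j(B),1\}=\min_{P}\,\{\rank P+\tr(I-P)B\},
\]
where $P$ ranges over orthogonal projections. Thus $N$ is monotone and subadditive, and $N(EBE^*)\le\max\{1,\nbr{E}^2\}N(B)$. Since $\tr K(K+\lambda I)^{-1}\le N(K/\lambda)$, ridge leverage score sampling gives the following.

\begin{lemma}[Musco and Musco~\cite{MM}]\label{lem:nys}
Let $\lambda>0$ and $t\ge\max\{2,N(K/\lambda)\}$. There is a set $Y$ of $O(t\log t)$ data points such that the Gram matrix $\tilde K$ of the features projected onto the span of $\phi(Y)$ satisfies $\tilde K\preceq K\preceq\tilde K+\lambda I$.
\end{lemma}

\section{Overview}\label{sec:overview}

The exponent can be guessed from a grid with $kL^d$ cells of unit mass. Here $\tau\approx kL^d$, so each component may lose $\eps L^d$ of its variance. Confining a component to a cube of side $w$ loses about $w^{-2}$. We may therefore keep all $kL^d$ cells, or keep $k$ cubes of side $(\eps L^d)^{-1/2}$. The better option is most expensive when $L^{d+2}=1/\eps$, and then it keeps $k\eps^{-d/(d+2)}$ cells.

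{\bf Challenges.} Three things stand between this calculation and a theorem.

{\bf I.} Arbitrary data have cells of very different masses, and the top eigenvalues can be far larger than $\tau$. Losing a fraction $w^{-2}$ of each of them is too much.

{\bf II.} Inside the chosen cells we need relative error, although $\tau$ can be arbitrarily small. Additive approximation of the kernel does not provide it.

{\bf III.} The cells to keep depend on small differences between global densities, which no worker sees.

{\bf Algorithm.} Each challenge is met by one step.

{\bf I.} Localization. We protect the $O(k)$ heaviest cells, and rank the other regions by their largest local eigenvalue. See Sections~\ref{sec:cells} and~\ref{sec:loc}.

{\bf II.} Sampling landmarks. On a small number of cells, we bound the effective dimension at level $\eps\tau/k$ using only the fact that the tail is $\tau$. See Section~\ref{sec:sample}.

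{\bf III.} Distributed selection. The workers send a random sample of compressed cells to the master, which localizes and sends back only the cells it keeps. See Section~\ref{sec:dist}.

{\bf Main Theoretical Results.} Put
\[
\beta=\frac{d}{d+2\nu},\qquad \alpha=\frac{d+2\beta}{d+2},
\]
so that $\beta=0$ and $\alpha=d/(d+2)$ for the Gaussian kernel.

\begin{theorem}\label{thm:land}
Fix $d$, $D$ and $\nu\in(0,\infty]$. The following hold for every bandwidth and every $k\ge1$.
\begin{enumerate}
\item Every dataset of $n$ points in $\RR^D$ of dimension at most $d$ has a subset $Y$ of size $\Otil(k\eps^{-\alpha})$ such that the span of $\phi(Y)$ contains a $(1+\eps,0)$-approximation. For $\nu<1$ the bound does not depend on $D$.
\item For integer $d\ge1$ and all sufficiently small $\eps$, there is a set of $\Theta(k\eps^{-\alpha})$ points in $\RR^d$ for which every such $Y$ contains a constant fraction of the points.
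\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:comm}
Fix an integer $d\ge1$ and consider the Gaussian kernel on $\RR^d$ with $s\ge2$ workers.
\begin{enumerate}
\item For $\Delta\in(0,1)$, Algorithm~\ref{alg:dist} computes a $(1+\eps,\Delta)$-approximation with probability $0.99$, in three rounds and with
$\Otil\bigl(sk\eps^{-d/(d+2)}+\sqrt s\,k/\eps\bigr)$ words.
\item For all sufficiently small $\eps$ and all $\Delta\le\eps$, every randomized protocol that succeeds with probability $2/3$ uses
\[
\Omega\Bigl(sk\eps^{-d/(d+2)}+\frac{\sqrt s\,k}{\eps\sqrt{\log(k/\eps)}}\Bigr)
\]
bits on some input of $\mathrm{poly}(sk/\eps)$ points with integer coordinates of magnitude $\mathrm{poly}(k/\eps)$.
\end{enumerate}
\end{theorem}

The additive term in Theorem~\ref{thm:comm} also appears in~\cite{BLSWX} for this kernel. Here it costs a factor $\mathrm{polylog}(1/\Delta)$, and it can be dropped once the data occupy more than a constant times $k$ cells, because then $\tau\ge c$ by Lemma~\ref{lem:cells}. Since $\alpha\to1$ as $d\to\infty$, Theorem~\ref{thm:land} also shows that the exponent $1$ of~\cite{BLSWX} is the best one that holds in all dimensions.

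\section{Kernel Principal Component Analysis with Few Landmarks}\label{sec:upper}

Sections~\ref{sec:cells} and~\ref{sec:loc} apply to weighted data, any cell system, and any continuous radial kernel satisfying~\eqref{eq:decay}. Their constants do not depend on $D$.

\subsection{Cell Masses and Eigenvalues}\label{sec:cells}

Let $m_1\ge m_2\ge\cdots$ be the cell masses, padded with zeros.

\begin{lemma}\label{lem:cells}
There is an integer constant $C_1$ such that
\[
\nbr{K}\le Cm_1,\qquad \lambda_k(K)\ge c\,m_{C_1k},\qquad \sum_{i>C_1k}m_i\le C\tau .
\]
\end{lemma}

\begin{proof}
The block of $K$ between cells $Q,Q'$ has norm at most $C\sqrt{m_Qm_{Q'}}\,e^{-c\dist(Q,Q')}$. The exponentials have bounded row sums, which gives the first bound.

For a large constant $b$, color the cells greedily with $C_1$ colors so that cells of one color are at least $b$ apart. Among the $C_1(j-1)+1$ heaviest cells, if there are that many, $j$ share a color. Compress $K$ to the $j$ orthonormal vectors $(\sqrt{\mu_i/m_Q})_{i\in Q}$. The result has entries $\sqrt{m_Qm_{Q'}}\,G_{QQ'}$, where $G_{QQ'}$ is a weighted average of kernel values between $Q$ and $Q'$. The diagonal of $G$ is at least a constant $c_0>0$. For large $b$ its off-diagonal row sums are at most $c_0/2$. Hence $\lambda_j(K)\ge\frac{c_0}{2}m_{C_1(j-1)+1}$. Take $j=k$ for the second bound, and sum over $j>k$ for the third.
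\end{proof}

\subsection{Localizing the Components}\label{sec:loc}

\begin{lemma}\label{lem:loc}
Let the total weight be at most $n$, where $n\ge1$. Let $\Delta\in(0,1)$ and $\ell=\lceil C\log(2nk/\Delta)\rceil$. There is a set $S$ of $O(k\eps^{-d/(d+2)}\ell^{2d})$ cells with
\[
F_k(K_S)\ge F_k(K)-\eps\tau-\Delta .
\]
\end{lemma}

Since $\Sigma\succeq\Sigma_S$, the top $k$ eigenspace of $\Sigma_S$ is then a $(1+\eps,\Delta)$-approximation for the whole dataset. The proof constructs $S$ from cell masses and eigenvalue computations.

\begin{proof}
It suffices to obtain error $O(\eps\tau+\Delta)$ and rescale. If there are at most $C_1k$ cells, keep them all. Otherwise let $H$ consist of the $C_1k$ heaviest cells, and put
\[
\theta=m_{C_1k},\qquad w=\lceil\eps^{-1/(d+2)}\rceil,\qquad W=w\ell .
\]
Obtain $B$ from $K$ by zeroing all entries between cells at distance more than $\ell$. By~\eqref{eq:decay}, $\nbr{K-B}_F\le Cne^{-c\ell}\le\Delta/k$. So it suffices to compare $F_k(B_S)$ with $F_k(B)$. By Lemma~\ref{lem:cells}, $\lambda_k(B)\ge c_1\theta-\Delta/k$ for a constant $c_1>0$.

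\emph{Case 1: $\theta\le\tau/(kw^d)+2\Delta/(c_1k)$.}
Take a maximal $W$-separated set of cell centers. For each of its elements $z$, call the set of cells within distance $2W$ of $z$ a \emph{patch}, and let $B_z$ be the corresponding principal submatrix of $B$. A patch has $O(W^d)$ cells, and a cell lies in $O(1)$ patches. The patches can be colored with a constant number $C_2$ of colors so that patches of one color are more than $\ell$ apart.

Select every patch that comes within distance $\ell$ of $H$. Also select the $C_2k$ patches with the largest values of $\lambda_1(B_z)$, or all patches if there are fewer. Let $S$ be the union of the selected patches, so $|S|=O(kW^d)$. We may assume that some patch is not selected. Among the $C_2k$ top patches, $k$ share a color, and $B$ has no entries between them. By interlacing,
\begin{equation}\label{eq:top}
\lambda_k(B_S)\ge\lambda_1(B_z)\quad\text{for every unselected }z .
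\end{equation}

For a cell $Q$, consider the vector with coordinates $\max\{0,2-\dist(Q,z)/W\}$, indexed by $z$. It has norm at least $1$ and is a $(C/W)$-Lipschitz function of $Q$. Normalize it, and then replace all selected coordinates by one coordinate $\chi_0(Q)$ equal to their Euclidean norm. This gives a unit vector $\chi(Q)=(\chi_0(Q),(\chi_z(Q))_{z\text{ unselected}})$, which is still $(C/W)$-Lipschitz. For points $i\in Q$ and $j\in Q'$ put $\Omega_{ij}=\langle\chi(Q),\chi(Q')\rangle$. If $B_{ij}\ne0$, then
\[
0\le1-\Omega_{ij}=\tfrac12\nbr{\chi(Q)-\chi(Q')}^2\le C/w^2 .
\]
If in addition $Q$ or $Q'$ belongs to $H$, then all patches containing either cell are selected, and $\Omega_{ij}=1$. Thus $B-B\circ\Omega$ is nonnegative, supported outside $H$, and entrywise at most $Cw^{-2}K$. Lemma~\ref{lem:cells}, applied to the cells outside $H$, gives $\nbr{B-B\circ\Omega}\le C\theta/w^2$.

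The map $J:v\mapsto(\chi_0v,(\chi_zv)_{z\text{ unselected}})$ is an isometry, and
\[
B\circ\Omega=J^\top\Bigl(B_S\oplus\bigoplus_{z\text{ unselected}}B_z\Bigr)J .
\]
By~\eqref{eq:top}, the $k$ largest eigenvalues of the direct sum are those of $B_S$. Therefore
\[
F_k(B)\le F_k(B\circ\Omega)+Ck\theta/w^2\le F_k(B_S)+O(\eps\tau+\Delta).
\]

\emph{Case 2: $\theta>\tau/(kw^d)+2\Delta/(c_1k)$.}
Now $\lambda_k(B)\ge c_1\theta/2$. Let $S_0$ be the set of cells of mass greater than $c_2\theta$. For a small constant $c_2$, Lemma~\ref{lem:cells} gives
\[
\nbr{B_{S_0^c}}\le\nbr{K_{S_0^c}}\le c_1\theta/4,\qquad |S_0|\le C_1k+C\tau/\theta=O(kw^d).
\]
Let $S_j$ be the set of cells within distance $j\ell$ of $S_0$, and take $S=S_\ell$. It has $O(kw^d\ell^{2d})$ cells. Let $v$ be one of the top $k$ orthonormal eigenvectors of $B$. Rows of $B$ outside $S_{j+1}$ have nonzero entries only in columns outside $S_j$. The eigenvalue equation therefore gives $\|v_{S_{j+1}^c}\|\le\frac12\|v_{S_j^c}\|$, and so $\nbr{v_{S^c}}\le2^{-\ell}$. The sum of $v_Sv_S^\top$ over the $k$ eigenvectors is a feasible $\Gamma$ for $B_S$. Since $\nbr{B}\le n$, we get $F_k(B_S)\ge F_k(B)-3kn2^{-\ell}\ge F_k(B)-\Delta$.
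\end{proof}

\subsection{Sampling Landmarks}\label{sec:sample}

It remains to bound the effective dimension of data that occupy few cells. The next two lemmas concern unweighted data and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
For the Gaussian kernel, data in at most $M$ cells, and every $\lambda>0$,
\[
N\bigl(K/(\eps\lambda)\bigr)\le C\log^{3D}(1/\eps)\,\bigl(M+N(K/\lambda)\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:matern}
For a Mat\'ern kernel, $n$ points of dimension at most $d$ in at most $M$ cells, where $M\ge k$, and every $\lambda>0$,
\[
N(K/\lambda)\le C\log(2n)\,\bigl(M+M^{1-\beta}(\tau/\lambda)^\beta\bigr).
\]
For $\nu<1$ the constant does not depend on $D$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:land}, part 1]
If $\tau=0$, take a basis among the feature vectors. Otherwise, if there are at most $C_1k$ cells, let $S$ contain them all. If there are more, then $\tau\ge c$ by Lemma~\ref{lem:cells}, and we take $S$ from Lemma~\ref{lem:loc} with $\Delta=c\eps$. In both cases $S$ has at most $M=\Otil(k\eps^{-d/(d+2)})$ cells, and $F_k(K_S)\ge F_k(K)-2\eps\tau$.

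Put $\lambda=\eps\tau/k$. For the Gaussian kernel, $N(kK_S/\tau)\le2k$, so Lemma~\ref{lem:gauss} gives $N(K_S/\lambda)=\Otil(M)$. For a Mat\'ern kernel, Lemma~\ref{lem:matern} gives $N(K_S/\lambda)=\Otil(M+M^{1-\beta}(k/\eps)^\beta)$. Both bounds are $\Otil(k\eps^{-\alpha})$. Apply Lemma~\ref{lem:nys} to $K_S$, and let $P_Y$ project onto the span of $\phi(Y)$. Then
\[
F_k(P_Y\Sigma P_Y)\ge F_k(P_Y\Sigma_SP_Y)\ge F_k(K_S)-k\lambda\ge F_k(K)-3\eps\tau .
\]
So the top eigenspace of $P_Y\Sigma P_Y$ is a $(1+3\eps,0)$-approximation inside the span. Rescale $\eps$.
\end{proof}

For Gaussian data in a fixed bounded domain there are only $O(1)$ cells, and the same proof gives $k\,\mathrm{polylog}(k/\eps)$ landmarks, independently of $n$ and with no additive error.

\subsection{Overall Distributed Algorithm}\label{sec:dist}

In this subsection the kernel is Gaussian, and the cells are the cubes of the unit grid in $\RR^d$. Cells are transmitted in compressed form.

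\begin{lemma}\label{lem:summary}
Let $\eta\in(0,1/2)$. The points in a cell of mass $m$ have a reweighted subset of size $O(\log^d(1/\eta))$ with the same mass, whose operator $\Sigma$ differs from the original one by at most $\eta m$ in norm.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $O(q^d)$ reweighted points reproduce all moments of degree less than $q$. In the Hilbert--Schmidt inner product, $x\mapsto\phi(x)\phi(x)^\top$ is a feature map of $\kappa^2$. It is therefore isometric to $x\mapsto e^{i\langle\omega,x\rangle}$ in $L^2$ of a Gaussian vector $\omega$ with covariance $2I$. Its Taylor remainder of order $q$ on a unit cube has norm at most $C^q/\sqrt{q!}$. Take $q=O(\log(1/\eta))$.
\end{proof}

We call this subset the \emph{summary} of the cell. We use $\eta=c\Delta/(kn)$ and round the weights to relative precision $\eta$. A summary then takes $\Otil(1)$ words. Summarizing data of total mass $O(n)$ changes $\Sigma$ in norm, and changes its trace, by $O(\Delta/k)$.

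\begin{algorithm}[t]
\caption{Distributed Gaussian Kernel PCA}\label{alg:dist}
\begin{algorithmic}[1]
\STATE Workers: send the $2C_1k$ locally heaviest cells with their counts. Master: add the counts, and send back the set $H$ of the $C_1k$ cells with the largest totals.
\STATE Workers: send the local mass outside $H$. Master: send back the total $T$. Put $b=\eps T/(k\sqrt s\log 2n)$.
\STATE Each worker: send the summaries of its cells in $H$. For each other cell, of local mass $m>0$, send its summary independently with probability $p=\min\{1,m/b\}$, with weights multiplied by $1/p$.
\STATE Master: apply Lemma~\ref{lem:loc} to the weighted points received, summarize each cell of $S$ again, and send these summaries to all workers. Everyone outputs their top $k$ kernel principal components.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:comm}, part 1]
Let $T^*\le C\tau$ be the mass outside the $C_1k$ globally heaviest cells. Let $T_i$ be the mass of worker $i$ outside its own $C_1k$ heaviest cells, so $\sum_iT_i\le T^*$. A count that worker $i$ does not report is at most $T_i/(C_1k)$. Every total in step~1 is therefore too small by at most $T^*/(C_1k)$, and it follows that $T\le2T^*=O(\tau)$.

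Let $\Sigma'$ be the operator of the sampled and rescaled data before summarization, so $\EE\Sigma'=\Sigma$. Only local cells of mass less than $b$ are sampled at random. Such a local cell, with operator $\Sigma_{iQ}$, contributes to $\Sigma'-\Sigma$ an independent centered term of norm at most $b$, whose second moment is $\preceq b\,\Sigma_{iQ}$. Together these local cells put mass at most $sb$ in each cell. By Lemma~\ref{lem:cells}, the sum of the second moments has norm at most $Csb^2$. All terms act on a space of dimension at most $n$, so the matrix Bernstein inequality~\cite{Tropp} gives, with probability $0.999$,
\[
\nbr{\Sigma'-\Sigma}\le Cb\sqrt s\log 2n=O(\eps\tau/k).
\]
Let $P^*$ be an optimal projection for $\Sigma$. By Markov's inequality, each of the following also holds with probability $0.999$: $\tr\Sigma'=O(n)$; $\tr(I-P^*)\Sigma'=O(\tau)$; and $\Otil(\sqrt s\,k/\eps)$ cells outside $H$ are sent. For the last claim, the expected number is at most $T/b$, and there are no such cells if $T=0$.

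The operator $\hat\Sigma$ of the master's data then has $k\|\hat\Sigma-\Sigma\|=O(\eps\tau+\Delta)$ and optimal error $O(\tau+\Delta)$. Let $P$ be the output projection. Up to an error of $O(\eps\tau+\Delta)$ in each step,
\[
\tr P\Sigma\ \ge\ \tr P\hat\Sigma\ \ge\ \tr P\hat\Sigma_S\ \ge\ F_k(\hat\Sigma_S)\ \ge\ F_k(\hat\Sigma)\ \ge\ F_k(\Sigma).
\]
Running the algorithm with $\eps$ and $\Delta$ divided by a constant gives the guarantee. Steps~1 to~3 send $\Otil(sk+\sqrt s\,k/\eps)$ words, and step~4 sends $\Otil(sk\eps^{-d/(d+2)})$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Kernels on a Lattice}

Let $p$ be a positive integer and $\mathcal L=p^{-1}\ZZ^d$. The kernel matrix $K_\infty$ of $\mathcal L$ is a convolution on $\ell^2(\mathcal L)$ with symbol
\[
\sigma(\omega)=\sum_{x\in\mathcal L}\kappa(x)\cos\langle\omega,x\rangle,\qquad\omega\in[-\pi p,\pi p]^d .
\]
Integrals over $\omega$ are taken with respect to the uniform probability measure on this cube. The norm of $K_\infty$ is $\Lambda=\sigma(0)=\Theta(p^d)$. We have
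\begin{equation}\label{eq:symbol}
\sigma(\omega)/\Lambda\ge c\,\hat\kappa(\omega),\qquad 1-\sigma(\omega)/\Lambda\ge c\min\{1,\nbr{\omega}^2\}.
\end{equation}
The first bound follows from Poisson summation. For the second, keep only $x\in[-1,1]^d$ in $\sum_x\kappa(x)(1-\cos\langle\omega,x\rangle)$. There $\kappa\ge c$, and the average of the cosines is a product of normalized Dirichlet kernels, the $l$-th of which has modulus at most $1-c\min\{1,\omega_l^2\}$.

For an integer $L\ge4$, let the \emph{bump} $v$ be the unit vector proportional to $\prod_l\sin(\pi x_l/L)$ on $\mathcal L\cap[0,L)^d$, and zero elsewhere. It satisfies $\nbr{v-v(\cdot+x)}\le C\nbr{x}/L$ for $x\in\mathcal L$. Hence
\begin{equation}\label{eq:bump}
v^\top(\Lambda I-K_\infty)v=\frac12\sum_{x\in\mathcal L}\kappa(x)\nbr{v-v(\cdot+x)}^2\le C\Lambda/L^2 .
\end{equation}
The hard instances of the next two subsections live on $X=\mathcal L\cap\bigl([0,kL)\times[0,L)^{d-1}\bigr)$, which carries $k$ translated bumps with disjoint supports.

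\subsection{The Number of Landmarks}

\begin{proof}[Proof of Theorem~\ref{thm:land}, part 2]
Take $L=\lfloor\eps^{-1/(d+2)}\rfloor$ and $p=\lceil L^{2/(d+2\nu)}\rceil$, so $p=1$ for the Gaussian kernel. The dataset is $X$, which has $k(Lp)^d=\Theta(k\eps^{-\alpha})$ points. By~\eqref{eq:symbol}, $\Lambda/\sigma\le CL^2$. By~\eqref{eq:bump}, $F_k(K)\ge k\Lambda(1-C/L^2)$, while $\eps\tau\le\eps|X|\le Ck\Lambda/L^2$. So every $(1+\eps,0)$-approximation satisfies $\tr P\Sigma\ge k\Lambda(1-C/L^2)$.

Suppose that it lies in the span of $\phi(Y)$, with $Y\subseteq X$. Choose an orthonormal basis $f_j=\sum_{y\in Y}a_j(y)\phi(y)$, $j\le k'\le k$, rotated so that the vectors $a_j$ are orthogonal in $\ell^2(Y)$. Then $g_j=\sigma|\hat a_j|^2$ is a probability density, and
\[
f_j^\top\Sigma f_j\le\nbr{K_\infty a_j}^2=\int\sigma g_j\le\Lambda .
\]
For large $L$ this forces $k'\ge k/2$ and $\sum_j\int(1-\sigma/\Lambda)g_j\le Ck/L^2$. So at least $k/4$ indices satisfy $\int(1-\sigma/\Lambda)g_j\le C/L^2$, with a larger constant. Call them good. For a good index,
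\[
\Lambda\nbr{a_j}^2=1+\int\frac\Lambda\sigma\Bigl(1-\frac\sigma\Lambda\Bigr)g_j\le C .
\]
Bessel's inequality in $\ell^2(Y)$ gives $\sum_j|\hat a_j(\omega)|^2/\nbr{a_j}^2\le|Y|$. Therefore $\sum_{j\text{ good}}g_j(\omega)\le C|Y|$ for all $\omega$. On the other hand, by~\eqref{eq:symbol} and Markov's inequality, each good $g_j$ has mass at least $1/2$ on the ball $\nbr\omega\le C/L$. This ball has measure $O((Lp)^{-d})$. Integrating over it gives $k/8\le C|Y|(Lp)^{-d}$, that is, $|Y|\ge c|X|$.
\end{proof}

\subsection{The Cost of Describing a Solution}

The lattice has a short description, so it gives no lower bound in bits. We hide random signs in it by moving a small amount of mass between neighbors. This raises the optimum, but only a subspace that is correlated with many of the signs can profit.

\begin{lemma}\label{lem:describe}
For the Gaussian kernel on $\RR^d$ and sufficiently small $\eps$, there is a distribution over datasets under which any fixed subspace is a $(1+\eps,\eps)$-approximation with probability at most $\exp(-ck\eps^{-d/(d+2)})$.
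\end{lemma}

\begin{proof}
Take $p=1$, so that $c\le\sigma\le\Lambda\le C$. Let $1/\delta\ge2$ be an integer and $L=A/\delta$, where $A$ is a large even constant. Split $X$ into pairs $\{x_j,x_j'=x_j+e_1\}$. For independent uniform signs $z_j$, give $x_j$ weight $1+\delta z_j$ and $x_j'$ weight $1-\delta z_j$. Multiplying all weights by $1/\delta$ turns this into an ordinary dataset and only makes the additive tolerance stricter, so we work with the weights as stated.

\emph{The optimum rises.} Modify each bump by rounding its first argument down to an even integer, and normalize it. The new vector $v$ is constant on pairs and still satisfies~\eqref{eq:bump}. Write $\mu v=v+\delta u$, with $\mu$ acting pointwise. Then $u$ is a unit vector orthogonal to $v$, and $\sqrt\mu\,v$ is a unit vector. Its quadratic form under the weighted kernel matrix is
\[
v^\top K_\infty v-2\delta\,u^\top(\Lambda I-K_\infty)v+\delta^2u^\top K_\infty u\ \ge\ \Lambda-\frac C{L^2}-\frac{C\delta}L+c\delta^2\ \ge\ \Lambda+2c_3\delta^2
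\]
for a constant $c_3>0$, once $A$ is large. The middle term was bounded by~\eqref{eq:bump} and Cauchy--Schwarz. Thus $F_k(K)\ge k\Lambda+2c_3k\delta^2$ for every $z$. Choose $1/\delta$ as large as possible subject to $2\eps L^d\le c_3\delta^2$, so $\delta=\Theta(\eps^{1/(d+2)})$. Since $\tau\le kL^d$, every $(1+\eps,\eps)$-approximation satisfies
\begin{equation}\label{eq:need}
\tr P\Sigma\ge k\Lambda+c_3k\delta^2 .
\end{equation}

\emph{A fixed subspace rarely profits.} Fix $P$. For $x\in\ZZ^d$, let the row vector $U(x)$ hold the coordinates of $P\phi(x)$ in an orthonormal basis of the subspace. The matrix $U$ has at most $k$ columns and satisfies $UU^\top\preceq K_\infty$, so $\tr U^\top K_\infty^{-1}U\le k$. By~\eqref{eq:symbol},
\[
\mathcal E:=k\Lambda-\sum_x\nbr{U(x)}^2\ \ge\ \int\Bigl(\frac\Lambda\sigma-1\Bigr)\|\hat U\|^2\ \ge\ c\int\nbr\omega^2\|\hat U\|^2 .
\]
In particular, the differences $G_j=U(x_j)-U(x_j')$ satisfy $\sum_j\nbr{G_j}^2\le C\mathcal E$. We have
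\[
\tr P\Sigma\le k\Lambda-\mathcal E+\delta Z,\qquad Z=\sum_jz_j\langle G_j,U(x_j)+U(x_j')\rangle,
\]
and $Z\le C\sqrt{k\mathcal E}$ by Cauchy--Schwarz. So~\eqref{eq:need} requires both $\mathcal E\le Ck\delta^2$ and $Z\ge c_3k\delta$. The first condition does not involve $z$, and we may assume that it holds.

Split $U=U^{\rm lo}+U^{\rm hi}$ at frequency $\nbr\omega=R\delta$. Then $\sum_x\|U^{\rm hi}(x)\|^2\le Ck/R^2$. For a large constant $R$, replacing $U(x_j)+U(x_j')$ by its low part therefore changes $Z$ by at most $c_3k\delta/2$. Since $UU^\top\preceq\Lambda I$ and the low frequencies have measure $O(\delta^d)$, we have $\|U^{\rm lo}(x)\|^2\le C\delta^d$ for every $x$. What remains of $Z$ is a sum $\sum_jz_jt_j$ with fixed coefficients satisfying $\sum_jt_j^2\le Ck\delta^{d+2}$. By Hoeffding's inequality, it reaches $c_3k\delta/2$ with probability at most $\exp(-ck\delta^{-d})$.
\end{proof}

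\subsection{The Cost of Finding a Solution}

When the points are far apart, kernel PCA amounts to finding the $k$ most frequent ones. This accounts for the second term of Theorem~\ref{thm:comm}. The reduction is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:find}
In the setting of Theorem~\ref{thm:comm}, part 2, suppose that $2\le s\le\eps^{-4/3}$. Then every protocol uses $\Omega\bigl(\sqrt s\,k/(\eps\sqrt{\log(k/\eps)})\bigr)$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:comm}, part 2]
Give the random dataset of Lemma~\ref{lem:describe} to worker~1 and nothing to the others. Consider another worker. For fixed coins, it has fewer than $2^{t+1}$ possible outputs after at most $t$ bits on its link. For $t=c'k\eps^{-d/(d+2)}$ with $c'$ small, the probability that any of them is correct is at most $1/3$. So its link carries more than $t$ bits with probability at least $1/3$. Summing the expected costs over $s-1$ workers gives the first term. If $s>\eps^{-4/3}$, the first term is at least a constant times the second. Otherwise apply Lemma~\ref{lem:find}.
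\end{proof}

\section{Conclusion}

For Gaussian and Mat\'ern kernels on data of fixed dimension, kernel PCA needs polynomially fewer than $k/\eps$ landmarks, and we have determined the exponent. For the Gaussian kernel we have also determined the communication complexity. The hidden logarithmic factors have exponents that grow with the dimension, so the bounds of~\cite{BLSWX} remain better for data of high intrinsic dimension. We leave open the communication complexity for Mat\'ern kernels and the landmark exponent for kernels with polynomial tails.

\appendix
\section{Additional Proofs}\label{app}

\subsection{Effective Dimension for the Gaussian Kernel}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For an integrable function $g\ge0$ on $\RR^D$, let $K[g]$ have entries $(2\pi)^{-D}\int g(\omega)e^{i\langle\omega,x_a-x_b\rangle}d\omega$. This matrix is positive semidefinite and monotone in $g$. Translating $g$ conjugates it by a diagonal unitary, which does not change $N$. We have $K=K[\hat\kappa]$ with $\hat\kappa\propto e^{-\nbr\omega^2/2}$. Let $G_r=K[1_{[-r,r]^D}]$ and $q=\lceil C\log(1/\eps)\rceil$, with $C$ large.

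If $\omega_l\ge q$, then $\hat\kappa(\omega)\le e^{-q^2/2}\hat\kappa(\omega-qe_l)$, and symmetrically if $\omega_l\le-q$. Hence
$\hat\kappa\le C\,1_{[-q,q]^D}+\eps\sum_{l,\pm}\hat\kappa(\cdot\pm qe_l)$.
The cube $[-q,q]^D$ is tiled by $q^D$ translates of $[-1,1]^D$, so
\begin{equation}\label{eq:band}
N(K/\eps\lambda)\le Cq^DN(G_1/\eps\lambda)+2D\,N(K/\lambda).
\end{equation}

Let $\mathcal B_r\subset L^2(\RR^D)$ be the space of functions with spectrum in $[-r,r]^D$. Let $E_r:\mathcal B_r\to\mathbb C^n$ evaluate a function at the data, so $E_rE_r^*=G_r$. The data meet $O(M)$ cubes of the unit grid. Summing over their corners $z$, put
\[
h(x)=\sum_z\prod_{l=1}^D\sinc\Bigl(\frac{x_l-z_l}{q}\Bigr)^{2q},\qquad \sinc u=\frac{\sin u}{u}.
\]
This function has spectrum in $[-2,2]^D$ and is at least $c$ at every data point. Each term is at most $\min\{1,(q/\nbr{x-z}_\infty)^{2q}\}$. So $h\le Cq^D$ everywhere, and $h\le Cq^D4^{-q}$ outside a union $\mathcal U$ of $O(Mq^D)$ unit cubes.

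Consider $T:\mathcal B_1\to\mathcal B_3$ given by $Tf=hf$. Partial derivatives are contractions on $\mathcal B_1$. Sobolev embedding on each unit cube $Q$ therefore gives $\sum_Q\sup_Q|\partial^{\mathbf j}f|^2\le C\nbr f^2$ for every multi-index $\mathbf j$. Replace $f$ by its Taylor polynomial of degree less than $q$ on each cube of $\mathcal U$, and by zero elsewhere. This approximates $T$ by an operator of rank $O(Mq^{2D})$, with error at most $Cq^D(D^q/q!+4^{-q})\le\sqrt\eps$ in norm. So $TT^*\preceq R+\eps I$ on $\mathcal B_3$, for some $R\succeq0$ of rank $O(Mq^{2D})$.

Let $D_h$ be the diagonal matrix of the values of $h$ at the data. Then $D_hE_1=E_3T$, and
\[
D_hG_1D_h\preceq E_3RE_3^*+\eps G_3\preceq E_3RE_3^*+C\eps K .
\]
Since $\|D_h^{-1}\|\le C$, we get $N(G_1/\eps\lambda)\le C(Mq^{2D}+N(K/\lambda))$. Substitute this in~\eqref{eq:band}.
\end{proof}

\subsection{Effective Dimension for Mat\'ern Kernels}

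\begin{proof}[Proof of Lemma~\ref{lem:matern}]
\emph{Local approximation.} The features of all points in a ball of radius $r\le1$ lie within squared distance $Cr^{2\nu}$ of a subspace of constant dimension. For $\nu<1$, use the span of the feature of the center, since~\eqref{eq:matern} gives $1-\kappa(x)\le C\nbr x^{2\nu}$. For general $\nu$, realize $\phi(x)$ as $e^{i\langle\omega,x\rangle}$ in $L^2$ of the spectral measure, and fix an integer $q>\nu$. Use the Taylor expansion in $x$ of degree less than $q$ about the center when $\nbr\omega\le1/r$, and zero otherwise. The squared error is at most $C\int\min\{1,(r\nbr\omega)^{2q}\}\hat\kappa(\omega)\,d\omega\le Cr^{2\nu}$. This is the only step in which $D$ enters.

\emph{A partition of small energy.} For $j\ge0$, the level-$j$ cells of a point set are the Voronoi cells of a maximal $2^{-j}$-separated subset. Give a level-$j$ cell with $m$ points the \emph{energy} $m4^{-\nu j}$. Restricting~\eqref{eq:matern} to $u\in[4^{-j},2\cdot4^{-j}]$ shows that $K\succeq c\,4^{-\nu j}K^{(j)}$, where $K^{(j)}$ is the matrix of the kernel $\kappa_*(2^jx)$ and $\kappa_*(x)=\int_1^2e^{-\nbr x^2/(4u)}du$. Apply Lemma~\ref{lem:cells} to $\kappa_*$, and let $C_1$ be its constant. We find that for every subset of the data and every $j$, the level-$j$ cells other than the $C_1k$ heaviest have total energy $O(\tau)$.

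If there are at most $C_1k$ distinct points, then $N(K/\lambda)\le C_1k$. Otherwise let $j_0$ be the first level at which the data have more than $C_1k$ cells. There are $O(M)$ cells at this level, and $4^{-\nu j_0}=O(\tau)$. Let $J=\lceil\log_2(2n)/(2\nu)\rceil$. For $j=j_0,\dots,j_0+J$, form the level-$j$ cells of the points not yet frozen, and freeze all but the $C_1k$ heaviest. At the last level freeze all cells. Their energy is at most $n4^{-\nu(j_0+J)}=O(\tau)$. Every level after the first has $O(k)$ cells. So the frozen cells partition the data, number $O(JM)$, and have total energy $O(J\tau)$.

\emph{Refinement.} Cover a frozen cell of level $j$ and energy $e$ by $O(t^d)$ balls of radius $2^{-j}/t$, where $t=\lceil(e/\lambda)^{1/(d+2\nu)}\rceil$. The local subspaces have total dimension $O(t^d)$ and leave total squared residual $O(et^{-2\nu})$. By the variational formula for $N$, the cell contributes $O(t^d+et^{-2\nu}/\lambda)=O(1+(e/\lambda)^\beta)$ to $N(\Sigma/\lambda)$. Summing over the frozen cells with H\"older's inequality gives $O(JM+(JM)^{1-\beta}(J\tau/\lambda)^\beta)$, as required.
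\end{proof}

\subsection{Finding Frequent Points}

We use the following case of the distributed data processing inequality of~\cite{BGMNW}. Let $V\in\{0,1\}$ and $\gamma\le1/2$. Given $V$, let $s$ players hold independent bits $\xi=(\xi_1,\dots,\xi_s)$ of mean $(1+\gamma V)/2$. Then the transcript $\Pi$ of any protocol, including its public coins, satisfies
\begin{equation}\label{eq:sdpi}
\mathrm{TV}(\Pi\mid V=0,\ \Pi\mid V=1)^2\le C\gamma^2\,I(\xi;\Pi\mid V=0).
\end{equation}
Their theorem bounds the squared Hellinger distance. It applies because the two distributions of a bit have bounded likelihood ratio and strong data processing constant $O(\gamma^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:find}]
Fix integer points $x_1,\dots,x_M$ on a line, far enough apart that their kernel matrix has norm at most $1+\eps/100$. Suppose that $x_j$ occurs $m_j$ times in total. For an output $P$, let $y_j=\nbr{P\phi(x_j)}^2\in[0,1]$. Then $\sum_jy_j\le(1+\eps/100)k$ and $\tr P\Sigma=\sum_jm_jy_j$. Also, $F_k(K)$ is at least the sum of any $k$ of the $m_j$. Put $\gamma=C\sqrt{\log(k/\eps)/s}$ with $C$ large.

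\emph{Case $\gamma\le1/2$.} Take $M=\lfloor k\gamma/(100\eps)\rfloor$. Since $\gamma\ge\eps^{2/3}$, we have $M\ge1000k$ for small $\eps$. Draw independent bits $V_j$ of mean $20k/M$. Each worker independently holds one copy of $x_j$ with probability $(1+\gamma V_j)/2$. Let $\xi^j$ be the vector of these $s$ indicators. With probability $0.98$, at least $k$ of the $V_j$ equal $1$, and $|m_j-\frac s2(1+\gamma V_j)|\le s\gamma/200$ for all $j$. Moreover $\eps\tau+\Delta\le2\eps sM\le sk\gamma/50$. On this event, a correct output of the master satisfies
\[
(1+\gamma/100)^2k+\gamma\sum_jV_jy_j\ \ge\ \frac2s\tr P\Sigma\ \ge\ (1+0.95\gamma)k,
\]
and so $\sum_jV_jy_j\ge0.9k$. Hence $\EE\sum_jV_jy_j\ge k/2$. It follows that the average over $j$ of $\EE[y_j\mid V_j=1]$ is at least $1/40$, while the average of $\EE[y_j\mid V_j=0]$ is at most $2k/M\le1/500$.

Make the master's coins public, so that $y_j$ is a function of $\Pi$. The total variation distance between the transcripts given $V_j=0$ and given $V_j=1$ is then at least $1/50$ on average over $j$. For fixed $j$, the players can draw $V_{-j}$ publicly and their other indicators privately, so~\eqref{eq:sdpi} applies to $\xi^j$. The vectors $\xi^j$ are independent given $V$. The number of bits is therefore at least a constant times
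\[
I(\xi^1,\dots,\xi^M;\Pi\mid V)\ \ge\ \sum_jI(\xi^j;\Pi\mid V)\ \ge\ \frac12\sum_jI(\xi^j;\Pi,V_{-j}\mid V_j=0)\ \ge\ \frac{cM}{\gamma^2}.
\]
This is $\Omega(k/(\eps\gamma))$, as claimed.

\emph{Case $\gamma>1/2$.} Now $s=O(\log(k/\eps))$, so it suffices to prove the bound $\Omega(k/\eps)$. Take $M=\lfloor k/(100\eps)\rfloor$. Deciding whether two subsets of an $(M-k+1)$-element set share no element or exactly one takes $\Omega(M)$ bits~\cite{Raz}. Given such subsets, two players add $k-1$ common elements, apply a public random permutation, and run the protocol as workers~1 and~2. The second player also simulates the master and the other workers, who hold no data.

Suppose that the original sets intersect. Then $k$ points have multiplicity $2$ and the others at most $1$. A correct output has $\sum y_j\ge0.95k$ over the common points, so at least $0.9k$ of them have $y_j\ge1/2$. Given the permuted inputs, the original common element is uniform among these $k$ points. With probability at least $0.6$ it is thus among the at most $3k$ indices with $y_j\ge1/2$ in the output of worker~1. The first player sends those of these indices that it holds, using $O(k\log(1/\eps))$ bits, and the second checks for a common element that was not added. Two repetitions decide disjointness with error below $1/3$. For small $\eps$, the protocol must therefore use $\Omega(k/\eps)$ bits.
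\end{proof}

\end{document}
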